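# Intermittent Pulling with Server Compensation: A Cube-Root Law for Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Federated Learning, workers can push a gradient in every iteration while pulling the global model only occasionally. We determine how few pulls are needed. For smooth convex objectives, $P$ workers and $T$ iterations, the best known methods need about $(PT)^{1/4}$ pulls to retain linear speedup, and this is optimal when only smoothness is controlled. We propose Pulling Reduction with Server Compensation (PRSC), in which workers compute gradients at random perturbations of a stale model and the server reweights them. Our analysis has two main findings. First, if the minimizer has norm at most $B$ and average sharpness at most $\tau$, which holds whenever the Hessian has trace at most $\tau$, then PRSC reaches accuracy $\varepsilon$ with $O((\tau B^2/\varepsilon)^{1/3})$ pulls. Thus $(PT)^{1/6}$ pulls suffice for linear speedup, in any dimension and on arbitrarily non-IID data. Second, the better of PRSC and accelerated mini-batch SGD is optimal up to the cube root of a logarithm. The lower bound covers all randomized protocols, including those with local compensation and adaptive pulling.

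## 1 Introduction

Distributed Stochastic Gradient Descent (SGD) alternates two operations: workers push gradients to a server, and they pull the updated model from it. Wang et al. [1] observed that these operations need not have the same frequency. In their method, PRLC, every worker pushes in every iteration but pulls only with probability $r$. Between pulls, it compensates for staleness with its own updates. Their non-convex bound certifies linear speedup once each worker pulls about $(PT)^{3/4}$ times, and they leave non-IID data open.

The underlying question is how far pulling can be reduced when pushing is not. For convex objectives, accelerated mini-batch SGD [3] needs $(PT)^{1/4}$ pulls, and Woodworth et al. [4] proved this optimal up to a logarithm. That algorithm only uses the average of the gradients between two pulls, so frequent pushing appears to be worthless.

We show that frequent pushing lowers the exponent as soon as the minimizer is flat on average. Logistic regression with normalized features has this property in every dimension. The idea is to move the compensation from the workers to the server. A gradient computed at a Gaussian perturbation of a stale model can be reweighted into an unbiased gradient of a smoothed objective at any nearby model. The server therefore takes many sequential steps between two pulls, and flatness determines how far it can move.

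Our contributions are the following.

- We propose PRSC. It needs $O((\tau B^2/\varepsilon)^{1/3})$ pulls and retains linear speedup, with no assumption of bounded gradients or data similarity.
- We prove that $\widetilde\Theta\big(\min\{(LB^2/\varepsilon)^{1/2},(\tau B^2/\varepsilon)^{1/3}\}\big)$ is the optimal number of pulls, where $L$ is the smoothness constant. On non-IID data, this many pulling rounds are necessary even without noise. On IID data, this many pulls per worker are necessary for linear speedup, however the pulls are staggered or triggered.
- We show that the trace is the right quantity. Bounding the Frobenius norm of the Hessian, or any Schatten $p$-norm with $p>1$, does not improve the exponent.
- For $\mu$-strongly convex objectives, we replace the classical factor $\sqrt{L/\mu}$ in the number of rounds by $(\tau/\mu)^{1/3}$.

Section 2 reviews related work and Section 3 gives the model. Section 4 presents the method and the theorems, and Section 5 concludes. Complete proofs are in the appendices.

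## 2 Related Work

Pulls can be skipped adaptively, as in LAG [2], or at random, as in PRLC [1]. Local-update methods skip pushes and pulls together. Among them, SCAFFOLD [6] handles non-IID data with control variates, which we also use. ProxSkip [7] needs $\widetilde O(\sqrt{L/\mu})$ rounds, the order of the lower bound of Arjevani and Shamir [5]. The barrier of [4] can be crossed in some regimes with a Lipschitz Hessian [8] or with repeated access to the same sample [9, 10]. We need neither.

Our tools come from parallel optimization of Lipschitz functions: Gaussian smoothing [11, 12] and acceleration with a ball oracle [13]. The closest work is ReSQue by Carmon et al. [14], to whom the Gaussian reweighting is due. For a single $G$-Lipschitz objective in dimension $d$, they obtain depth $\widetilde O(d^{1/3}(GB/\varepsilon)^{2/3})$, which is $(B/\rho)^{2/3}$ for smoothing radius $\rho$. Our damped outer step is in the spirit of [15].

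Relative to these works, we select the radius from the flatness of the minimizer and prove matching lower bounds. We also replace the Lipschitz constant by the noise level and allow arbitrary heterogeneity. A stopping-time argument removes line searches, debiasing, and all logarithms from the number of pulls.

The Hessian trace has been used to remove dimension factors in zeroth-order optimization [16] and in compression [17]. For quadratics, it is known to yield cube-root iteration bounds [18]. That argument exploits a fixed Hessian, whereas we constrain only the average growth around one point.

Our lower bounds adapt the alternating chain of [5, 19], the wall idea of [12], and the randomly masked link of [4, 20]. The additional requirements here are a small trace and a count of individual, adaptively timed pulls.

## 3 Preliminaries

We minimize
$$F(\omega)=\frac1P\sum_{i=1}^P f_i(\omega),\qquad \omega\in\mathbb R^d,$$
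where worker $i$ computes stochastic gradients $g_i(\omega;\xi)$ of $f_i$ on fresh samples $\xi$. The data are *IID* if all workers have the same function and the same gradient distribution. Throughout, $\zeta$ is a standard Gaussian vector, and $O(\cdot)$ hides universal constants only.

**Assumption 1** *(smooth convex functions).* Each $f_i$ is convex and $L$-smooth.

**Assumption 2** *(bounded minimizer).* $F$ attains its minimum $F^*$ at a point $\omega^*$ with $\|\omega^*\|\le B$.

**Assumption 3** *(unbiased gradient, bounded variance).* $\mathbb E g_i(\omega;\xi)=\nabla f_i(\omega)$ and $\mathbb E\|g_i(\omega;\xi)-\nabla f_i(\omega)\|^2\le\sigma^2$.

**Assumption 4** *(flat minimizer).* For some $\tau\ge L$ and all $\rho>0$,
$$\mathbb E F(\omega^*+\rho\zeta)-F^*\le \tau\rho^2/2 .$$

Assumption 4 always holds with $\tau=Ld$, so $\tau/L$ is an effective dimension. It also holds if $\operatorname{tr}\nabla^2F\le\tau$ almost everywhere, because
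$$\mathbb EF(\omega+\rho\zeta)-F(\omega)=\frac12\int_0^{\rho^2}\mathbb E\operatorname{tr}\nabla^2F(\omega+\sqrt t\,\zeta)\,dt .$$
For logistic regression with features of norm at most one, we can take $L=\tau=1/4$ in every dimension.

**Protocols.** All parties share a random seed. In each iteration, every worker chooses a point, computes one stochastic gradient there, and pushes it. Then a subset of the workers pulls. This subset may depend on everything pushed so far, and a pull may reveal everything pushed so far.

A worker's point is an arbitrary function of the seed, the iteration number, the time and content of its last pull, and its own gradients since then. The server's output may depend on all pushes. A *pulling round* is an iteration in which at least one worker pulls.

## 4 Method and Analysis

PRSC runs in stages, each of which halves the error. A parameter $s\ge1$ trades pushes for pulls; the default is $s=1$. A stage with target error $\delta$ uses
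$$\rho=\sqrt{\frac{\delta}{8\tau}},\qquad \gamma=\rho\sqrt s,\qquad \alpha=\min\Big\{1,\Big(\frac\gamma B\Big)^{2/3}\Big\},$$
$$n=\Big\lceil \frac{80\,\alpha se^s(\sigma^2+L\delta)B^2}{\delta^2}\Big\rceil,\qquad \eta=\frac{\alpha^2B^2}{n\delta}.$$

---

**Algorithm 1.** $\mathrm{Stage}(x,z,\delta,B)$

1. All workers pull $x$, and worker $i$ pushes $c_i=g_i(x;\xi)$. Let $\bar c=\frac1P\sum_ic_i$.
2. The server sets $y=(1-\alpha)x+\alpha z$ and draws independent uniform worker indices $I_0,\dots,I_{n-1}$. Let $K$ be the largest number of times an index occurs. All workers pull $y$.
3. For $K$ iterations, each worker $i$ pushes $g_i(y+\rho\zeta;\xi)$, with fresh $\zeta$ and $\xi$. The server knows $\zeta$ from the seed.
4. The server runs SGD from $\omega_0=y$. In step $j$, it takes the first unused gradient $g$ that worker $I_j$ pushed in line 3, together with its $\zeta$, and sets
$$W_j=\exp\Big(\frac{\langle\zeta,\omega_j-y\rangle}{\rho}-\frac{\|\omega_j-y\|^2}{2\rho^2}\Big),$$
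$$v_j=\bar c+W_j(g-c_{I_j}),\qquad \omega_{j+1}=\omega_j-\eta v_j .$$
It stops at the first $J$ such that $J=n$ or $\|\omega_J-y\|>\gamma$.
5. The server sets $\theta=J/n$, records the pair $(\theta,x)$, and updates
$$x\leftarrow(1-\theta)x+\frac1n\sum_{j<J}\omega_j,\qquad z\leftarrow z+\frac{\omega_J-y}{2\alpha}.$$
6. If the recorded weights $\theta$ sum to less than $\lceil16/\alpha\rceil$, go to line 2. Otherwise return the $\theta$-weighted average of the recorded points.

---

Let $k$ be the least integer with $2^k\varepsilon\ge LB^2$. PRSC starts from $x=0$ and performs $x\leftarrow\mathrm{Stage}(x,0,\delta,B)$ for $\delta=2^k\varepsilon,2^{k-1}\varepsilon,\dots,\varepsilon$.

### 4.1 Analysis of PRSC

**Theorem 1** *(Convergence, convex objective).* Let Assumptions 1–4 hold, with $0<\varepsilon\le LB^2$ and $s\ge1$. The output of PRSC satisfies $\mathbb EF(x)-F^*\le\varepsilon$. Its number $R$ of pulling rounds and its number $T$ of iterations satisfy
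$$\mathbb ER=O\Big(\Big(\frac{\tau B^2}{s\,\varepsilon}\Big)^{1/3}+\ln 2s\Big),$$
$$\mathbb ET=O\Big(\frac{se^s}{P}\Big(\frac{\sigma^2B^2}{\varepsilon^2}+\frac{LB^2}{\varepsilon}\Big)+\ln(2P)\,\mathbb ER\Big).$$

*Proof.* See Appendix B. The main point is that every round makes progress. A round that uses all $n$ steps acts as one step of an accelerated method. A round that stops early has moved the model by more than $\gamma$, which lowers a potential function by a fixed amount. ∎

**Discussion.** For $s=1$, the first term of $\mathbb ET$ is the sample complexity of sequential SGD divided by $P$. For large $T$, PRSC therefore attains the optimal statistical error $O(\sigma B/\sqrt{PT})$ with
$$O\big((\tau B/\sigma)^{1/3}(PT)^{1/6}\big)$$
pulls per worker. Accelerated mini-batch SGD needs order $(LB/\sigma)^{1/2}(PT)^{1/4}$. PRSC improves on it whenever that number is much larger than the effective dimension $\tau/L$.

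### 4.2 No Protocol Tolerates Fewer Pulls

A protocol *fails* on an instance if its output has error greater than $\varepsilon$ with probability at least $1/2$. For $\varepsilon<LB^2$, define
$$\ell=\ln\frac{PTLB^2}{\varepsilon},\qquad N=\Big\lfloor\min\Big\{\Big(\frac{LB^2}{900\,\varepsilon}\Big)^{1/2},\Big(\frac{\tau B^2}{1500\,\ell\,\varepsilon}\Big)^{1/3}\Big\}\Big\rfloor .$$

**Theorem 2** *(Lower bound on pulling).* Let $P\ge2$ and $N\ge2$, and consider any protocol with at most $T$ iterations.

**(a)** If it has at most $N-2$ pulling rounds, it fails on a non-IID instance with exact gradients.

**(b)** Suppose $N\ge\ln4P$ and the workers make at most $M$ individual pulls in total, where
$$M+N\le N\cdot\frac{\sigma^2B^2}{2400\,\varepsilon^2T}.$$
Then it fails on an IID instance.

Both instances satisfy Assumptions 1–4. In both, $\operatorname{tr}\nabla^2F\le\tau$ almost everywhere and $F$ is $(2\varepsilon/B^2)$-strongly convex.

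*Proof.* See Appendix C.1. ∎

**Discussion.** Linear speedup means $T\le C\sigma^2B^2/(P\varepsilon^2)$ for a constant $C$. Once $P\ge4800C$, part (b) forces $\Omega(N)$ pulls per worker on average. This covers the independent pulls of PRLC, the triggered pulls of LAG, and every form of local compensation.

Markov's inequality turns the expected budgets of Theorem 1 into fixed budgets at a constant cost. The better of PRSC and accelerated mini-batch SGD is thus optimal up to a factor $O(\ell^{1/3})$.

The logarithm in part (a) cannot be removed. Suppose that
$$PT\ge\Big(\frac{\sigma^2B^2}{\varepsilon^2}+\frac{LB^2}{\varepsilon}\Big)^2,\qquad \ln(PT)\le\Big(\frac{\tau B^2}{\varepsilon}\Big)^{1/2},\qquad T\ge N\ln 2P .$$
Taking $s=\max\{1,\frac14\ln PT\}$ then makes the upper and lower bounds agree up to constants. In this range, additional pushes reduce the cube-root term by exactly the order $(\ln PT)^{1/3}$.

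### 4.3 Weaker Norms of the Hessian Do Not Help

The Schatten $p$-norm of a Hessian is the $\ell_p$ norm of its eigenvalues. The case $p=1$ is the trace, and it is the exact threshold for improvement.

**Theorem 3** *(No gain for $p>1$).* Let $p>1$, $P\ge2$ and $\varepsilon\le LB^2/6000$. There is an integer
$$N'=\Theta\Big(\frac{\sqrt{LB^2/\varepsilon}}{\ln(LB^2/\varepsilon)}\Big)$$
with the following property. For any $T$, every protocol with at most $T$ iterations and $N'-2$ pulling rounds fails on some noiseless instance that satisfies Assumptions 1–3 and in which every $\nabla^2f_i$ has Schatten $p$-norm at most $L$ almost everywhere.

*Proof.* See Appendix C.2. ∎

### 4.4 Extensions: Convergence in the Strongly Convex Setting

**Theorem 4** *(Convergence, $\mu$-strongly convex objective).* In the setting of Theorem 1, let $F$ be $\mu$-strongly convex and $s=1$. Replace each call by $\mathrm{Stage}(x,x,\delta,2\sqrt{\delta/\mu})$. Then $\mathbb EF(x)-F^*\le\varepsilon$, and
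$$\mathbb ER=O\Big(\Big(\frac\tau\mu\Big)^{1/3}\ln\frac{2LB^2}{\varepsilon}\Big),$$
$$\mathbb ET=O\Big(\frac{\sigma^2}{\mu P\varepsilon}+\frac{L}{\mu P}\ln\frac{2LB^2}{\varepsilon}+\ln(2P)\,\mathbb ER\Big).$$

*Proof.* See Appendix B. ∎

This beats $\sqrt{L/\mu}$ rounds whenever $\tau/L\ll\sqrt{L/\mu}$. Note that strong convexity forces $\tau\ge\mu d$. By Theorem 2(a) with $\varepsilon=\mu B^2/2$, at least $\widetilde\Omega(\min\{\sqrt{L/\mu},(\tau/\mu)^{1/3}\})$ rounds are necessary.

## 5 Conclusion and Future Work

When workers keep pushing, the number of pulls is governed by the flatness of the minimizer through a cube-root law. Compensation at the server attains this law on arbitrary non-IID data, and no compensation at the workers improves its exponent.

Several questions remain. We do not know whether the term $LB^2/(P\varepsilon)$ is necessary when gradients are exact, or whether flatness helps for non-convex objectives. PRSC also needs the problem constants and access to individual pushes, and it moves sequential computation to the server. This paper is theoretical, and we have not evaluated those costs experimentally.

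## Appendix A. General Lemmas

Fix a stage and define the smoothed error
$$\Delta(\omega)=\mathbb EF(\omega+\rho\zeta)-F^* .$$
This function is convex and $L$-smooth. By Jensen's inequality, it is nondecreasing in $\rho$ and satisfies $\Delta\ge F-F^*\ge0$. Assumption 4 gives $\Delta(\omega^*)\le\delta/16$.

A nonnegative $L$-smooth function satisfies $\|\nabla\Delta\|^2\le2L\Delta$. Hence
$$\Delta(\omega+v)\le2\Delta(\omega)+L\|v\|^2. \tag{1}$$
Averaging the co-coercivity inequalities of the $f_i$ and using $\nabla F(\omega^*)=0$ gives
$$\frac1P\sum_i\mathbb E\|g_i(\omega;\xi)-\nabla f_i(\omega^*)\|^2\le\sigma^2+2L\,(F(\omega)-F^*). \tag{2}$$

Let $\Gamma=\frac1P\sum_i\|c_i-\nabla f_i(\omega^*)\|^2$. Let $\mathbb E_j$ denote expectation conditional on the history before the current round and on the indices and pushes used in steps $0,\dots,j-1$.

**Lemma 5.** On the event $\{j<J\}$, we have $\mathbb E_jv_j=\nabla\Delta(\omega_j)$ and
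$$\mathbb E_j\|v_j\|^2\le2e^s\big(\sigma^2+\Gamma+sL\delta/4+4L\Delta(\omega_j)\big).$$

*Proof.* Under $\mathbb E_j$, the index $I_j$ is uniform and the pair $(\zeta,\xi)$ is fresh. Put $h=(\omega_j-y)/\rho$, so that $\|h\|^2\le s$. For any test function $\varphi$, completing the square in the Gaussian density gives
$$\mathbb E[W_j\varphi(y+\rho\zeta)]=\mathbb E\varphi(\omega_j+\rho\zeta),$$
$$\mathbb E[W_j^2\varphi(y+\rho\zeta)]=e^{\|h\|^2}\,\mathbb E\varphi(2\omega_j-y+\rho\zeta).$$
The first identity, which includes $\mathbb E_jW_j=1$, proves unbiasedness.

Write $\tilde g=g-\nabla f_{I_j}(\omega^*)$ and $\tilde c=c_{I_j}-\nabla f_{I_j}(\omega^*)$. Then $\mathbb E_j[W_j\tilde c]=\bar c$, and
$$v_j=W_j\tilde g-\big(W_j\tilde c-\mathbb E_j[W_j\tilde c]\big).$$
The second identity and (2) yield
$$\mathbb E_j\|v_j\|^2\le2e^s\big(\sigma^2+2L\Delta(2\omega_j-y)+\Gamma\big).$$
By (1), $\Delta(2\omega_j-y)\le2\Delta(\omega_j)+L\gamma^2$. Finally, $L\gamma^2\le s\delta/8$ because $\tau\ge L$. ∎

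## Appendix B. Proofs for PRSC

**Lemma 6.** Suppose the inputs of a stage satisfy $\mathbb E\Delta(x)\le2\delta$ and $\mathbb E\|z-\omega^*\|^2\le B^2$, where $B$ is the last argument of the stage. Then its output $\hat x$ satisfies $\mathbb E\Delta(\hat x)\le\delta$. In expectation, the stage uses at most $42/\alpha$ pulling rounds and
$$O\Big(\frac{se^s(\sigma^2+L\delta)B^2}{P\delta^2}+\frac{\ln2P}{\alpha}\Big)$$
iterations.

*Proof.* The choice of $n$ gives
$$\eta\le\frac{\alpha\delta}{80se^s(\sigma^2+L\delta)} .$$
In particular, $4\eta e^sL\le\alpha/2$. Define
$$\nu=\frac{\alpha\delta}{16}+\eta e^s\Big(\sigma^2+\Gamma+\frac{sL\delta}4\Big),$$
which is fixed after line 1. By (2), $\mathbb E\Gamma\le\sigma^2+4L\delta$, so $\mathbb E\nu\le\alpha\delta/8$.

*One round.* Condition on the history before a round. Let $x^+,z^+$ be the updated points, and put $u=(1-\alpha)x+\alpha\omega^*$. Telescoping the SGD steps gives
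$$\sum_{j<J}\langle v_j,\omega_j-u\rangle=\frac{\|y-u\|^2-\|\omega_J-u\|^2}{2\eta}+\frac\eta2\sum_{j<J}\|v_j\|^2. \tag{3}$$
We have $y-u=\alpha(z-\omega^*)$ and $\omega_J-y=2\alpha(z^+-z)$. The first term on the right of (3) therefore equals
$$\frac{\alpha^2}{\eta}\big(\|z-\omega^*\|^2-\|z^+-\omega^*\|^2\big)-\frac{\|\omega_J-y\|^2}{4\eta}. \tag{4}$$

The event $\{j<J\}$ is determined before step $j$. By Lemma 5 and convexity, the expectation of the left side of (3) is at least
$$\mathbb E\sum_{j<J}\big(\Delta(\omega_j)-\Delta(u)\big)\ge\mathbb E\sum_{j<J}\Big(\Delta(\omega_j)-(1-\alpha)\Delta(x)-\frac{\alpha\delta}{16}\Big).$$
Lemma 5 also bounds the expectation of the last term of (3) by
$$\mathbb E\sum_{j<J}\Big(\frac\alpha2\Delta(\omega_j)+\nu-\frac{\alpha\delta}{16}\Big).$$

We combine these bounds with (4), divide by $n$, and use three facts.

- By the choice of $\eta$, we have $\alpha^2/(\eta n)=\delta/B^2$.
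- By convexity, $\Delta(x^+)-\Delta(x)\le\frac1n\sum_{j<J}(\Delta(\omega_j)-\Delta(x))$.
- If $J<n$, then $\|\omega_J-y\|^2>\gamma^2\ge\alpha^3B^2$, so $\|\omega_J-y\|^2/(4\eta n)\ge\alpha\delta/4$.

For the nonnegative potential
$$V=\Big(1-\frac\alpha2\Big)\Delta(x)+\frac{\delta}{B^2}\|z-\omega^*\|^2,$$
the result is
$$\mathbb E\Big[V^++\frac\alpha2\theta\,\Delta(x)+\frac{\alpha\delta}4\mathbf 1\{J<n\}\Big]\le V+\nu\,\mathbb E\theta. \tag{5}$$

*Summing over rounds.* Since $\theta\ge1/n$, the number of rounds is bounded. All expectations are finite, by induction from Lemma 5 and (1). Whether a round is executed is known before it starts, so we may sum (5) over the executed rounds.

The total weight $\sum_k\theta_k$ lies between $16/\alpha$ and $18/\alpha$, and initially $\mathbb EV\le3\delta$. If $S$ counts the rounds with $J<n$, then
$$\mathbb E\Big[\frac\alpha2\sum_k\theta_k\Delta(x_k)+\frac{\alpha\delta}4S\Big]\le3\delta+\frac{18}{\alpha}\cdot\frac{\alpha\delta}8\le6\delta .$$
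By convexity, the first term is at least $8\Delta(\hat x)$. Thus $\mathbb E\Delta(\hat x)\le\delta$ and $\mathbb ES\le24/\alpha$. At most $\lceil16/\alpha\rceil\le17/\alpha$ rounds have $J=n$, and line 1 adds one pull. The expected total is at most $42/\alpha$.

*Iterations.* The length $K$ of a round is the maximum of $P$ variables distributed as $\mathrm{Bin}(n,1/P)$. Hence
$$\mathbb EK\le\ln\mathbb Ee^K\le\ln P+2n/P .$$
This length is independent of whether the round is executed. Multiplying by the expected number of rounds proves the last claim. ∎

### B.1 Convergence proof for Theorem 1

In the first stage, $\delta\ge LB^2$, so (1) gives $\Delta(0)\le\delta/8+LB^2\le2\delta$. From one stage to the next, $\delta$ halves and $\rho$ decreases, which can only decrease $\Delta$. Lemma 6 therefore applies to every stage. At the end, $\mathbb EF(x)-F^*\le\mathbb E\Delta(x)\le\varepsilon$.

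In each stage,
$$1/\alpha=\max\big\{1,(8\tau B^2/(s\delta))^{1/3}\big\}.$$
Since $\delta<2LB^2\le2\tau B^2$, the maximum equals $1$ in only $O(\ln2s)$ stages. All remaining costs in Lemma 6 form geometric series dominated by the stage $\delta=\varepsilon$. ∎

### B.2 Convergence proof for Theorem 4

By strong convexity, $\mathbb E\Delta(x)\le2\delta$ implies $\mathbb E\|x-\omega^*\|^2\le4\delta/\mu$. The same induction therefore applies. Now $1/\alpha=(32\tau/\mu)^{1/3}$ in each of the $O(\ln(2LB^2/\varepsilon))$ stages. The first term of the iteration bound in Lemma 6 becomes $O(\sigma^2/(\mu P\delta)+L/(\mu P))$. Summing over the stages completes the proof. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 2

**The function.** Let $A=6N$ and $m=2A^2\lceil2\ell\rceil$. Write $x=(x_1,\dots,x_N)$ with $x_j\in\mathbb R^m$. Draw $u_1,\dots,u_N$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Set $a_0=A$ and $w_0=1$, and for $j\ge1$ define
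$$a_j=\langle u_j,x_j\rangle,\qquad w_j=\sqrt{1+\|x_j\|^2/A^2},\qquad \lambda_j=a_{j-1}-a_j-w_{j-1}-w_j .$$
Let $\psi(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-1/2$ for $t\ge1$. Define the *links* $\phi_j$ and the function $H$ by
$$\phi_j=w_{j-1}+w_j+\psi(\lambda_j),\qquad H(x)=\sum_{j=1}^N\phi_j+\frac{\|x\|^2}{2A^2}.$$

**Lemma 7.** The function $H$ is $6$-smooth and $A^{-2}$-strongly convex, and $\operatorname{tr}\nabla^2H\le15N\ell$ almost everywhere. Its minimizer has squared norm at most $100N^3$. If $|a_N|\le w_N$, then $H(x)-\min H>N$.

*Proof.* We have $\|\nabla w_j\|\le1/A$ and $0\preceq\nabla^2w_j\preceq A^{-2}I$. Hence $\|\nabla\lambda_j\|^2\le2(7/6)^2<2.73$. Almost everywhere,
$$\nabla^2\phi_j=(1-\psi')\nabla^2(w_{j-1}+w_j)+\psi''\,\nabla\lambda_j\nabla\lambda_j^\top .$$
So $\phi_j$ is convex and $2.8$-smooth, and its Hessian has trace at most $3+2m/A^2$. Links of equal parity involve disjoint blocks, which gives the smoothness of $H$. The total trace is at most $3N(1+m/A^2)\le15N\ell$, since $\ell\ge3$.

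At $x^\circ=(Au_1,\dots,Au_N)$, all $\lambda_j$ are negative, so $H(x^\circ)\le(2\sqrt2+\frac12)N\le10N/3$. On the other hand, $H(x)\ge2N+\|x\|^2/(2A^2)$. The minimizer therefore has squared norm at most $96N^3$.

Finally, $\phi_j\ge a_{j-1}-a_j-\frac12$. If $a_N\le w_N\le1+\|x\|^2/(2A^2)$, summing gives $H(x)\ge A-1-N/2\ge9N/2$. ∎

**The instances.** For (a), $\lceil P/2\rceil$ workers hold the odd links, multiplied by $P/\lceil P/2\rceil$. The others hold the even links, multiplied by $P/\lfloor P/2\rfloor$. Every worker also holds the quadratic term. These local functions are convex and $9$-smooth, and their average is $H$.

For (b), every worker holds $H$. Let $k(x)$ be the largest $j\ge0$ with $|a_j|>w_j$. With an independent coin $\beta\sim\mathrm{Bernoulli}(\pi)$, the stochastic gradient is
$$\nabla H(x)+\Big(\frac\beta\pi-1\Big)\psi'(\lambda_{k(x)+1})\nabla\lambda_{k(x)+1},$$
where the second term is omitted if $k(x)=N$. This gradient is unbiased and has variance at most $3(1/\pi-1)$.

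In both cases, rescale all functions so that
$$F(\omega)=\frac\varepsilon N\,H\Big(\frac{10N^{3/2}}B\,\omega\Big).$$
This multiplies Hessians by $100\varepsilon N^2/B^2$ and variances by $100\varepsilon^2N/B^2$. In (b), take
$$\pi=\min\{1,\,300\varepsilon^2N/(\sigma^2B^2)\}.$$
By Lemma 7 and the definition of $N$, the instances have all the stated properties. An output with $|a_N|\le w_N$ has error greater than $\varepsilon$. We continue in the unscaled coordinates.

**An idealized run.** Give each worker a *level*, initially $0$. A query raises its level from $k$ to $k'=\min\{N,k+\beta\}$. In (b), $\beta$ is the coin of that query. In (a), $\beta=1$ if the worker holds link $k+1$, and $\beta=0$ otherwise. The server's level is the largest worker level, and a pull raises the worker to the server's level.

In the idealized run, each query is answered after replacing $u_j$ by $0$ for all $j>k'$. Call a query made at level $k$ *typical* if, for the true vectors, $|a_j|\le w_j$ for all $j>k$. The output is typical if the same holds with the server's final level.

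**Lemma 8.** With probability at least $3/4$, the real and idealized runs coincide and the output is typical.

*Proof.* We first check that a typical query gets the same answer in both runs. The value $k(x)$ is unchanged by the replacement, and so are the links $j\le k$. For $j\ge k+2$, we have $\lambda_j\le0$ in both runs, so $\nabla\phi_j$ involves none of the hidden vectors.

Link $k+1$ is unchanged if $\beta=1$. Suppose $\beta=0$. In (a), the worker does not hold this link. In (b), its $\psi$-term is cancelled when $k(x)=k$ and vanishes when $k(x)<k$.

It remains to show that the idealized queries and output are typical. Fix $j$, and consider an auxiliary idealized run with the same seed and coins but with $u_j=\dots=u_N=0$. It is independent of $u_j$, and it agrees with the idealized run while the server's level is below $j$.

Suppose worker $i$ queries at a level below $j$ in iteration $t$, having last pulled after iteration $t_0\ge0$. The server's level at $t_0$ was below $j$, and so were all the worker's levels since. The query is therefore the one that worker $i$ would make in the auxiliary run if it pulled after $t_0$ and never again.

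Over all $(i,t_0,t)$, this gives at most $PT^2$ candidate points, each independent of $u_j$. The auxiliary output is one more candidate. For each of them, Hoeffding's inequality gives
$$\mathbb P\big(|\langle u_j,x_j\rangle|>\|x_j\|/A\big)\le2e^{-m/(2A^2)}\le2e^{-2\ell}.$$
Since $w_j\ge\|x_j\|/A$, a union bound over the candidates and over $j$ bounds the probability of an atypical point by $2N(PT^2+1)e^{-2\ell}\le1/4$. ∎

It now suffices to show that the idealized server reaches level $N$ with probability at most $1/4$. The error then exceeds $\varepsilon$ with probability at least $1/2$, and by averaging the same holds for some fixed $u_1,\dots,u_N$.

**Part (a).** No worker holds two consecutive links. Between pulling rounds, each worker therefore gains at most one level. With at most $N-2$ pulling rounds, the final level is at most $N-1$.

**Part (b).** Let $q=e^2(1+M/N)$ and
$$Z=\sum_{i=1}^Pq^{\,\mathrm{level}(i)},$$
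which initially equals $P$. The queries of one iteration multiply $Z$ by a factor that is at least $1$ and has conditional mean at most $1+\pi(q-1)$. The product $X$ of these factors thus satisfies $\mathbb EX\le e^{\pi qT}$. By the hypothesis on $M$ and since $300e^2<2400$, we have $\pi qT\le N$.

Let $M_k$ count the level-changing pulls made while the server has level $k$. Just before the $l$-th of them, at least $l$ workers have level $k$. That pull therefore multiplies $Z$ by at most $1+1/l$, and all $M_k$ pulls together multiply it by at most $1+M_k$.

When level $N$ is first reached, the AM–GM inequality gives
$$q^N\le Z\le PX\prod_{k=0}^{N-1}(1+M_k)\le PX\Big(1+\frac MN\Big)^N .$$
This forces $X\ge e^{2N}/P$. By Markov's inequality, that event has probability at most $Pe^{-N}\le1/4$. ∎

### C.2 Proof of Theorem 3

We replace the sum of the terms $\psi(\lambda_j)$ by a function whose Hessian has only logarithmic trace.

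For $\lambda\in\mathbb R^{2^h-1}$, put $S_h(\lambda)=\sum_j\lambda_j-h2^{h-1}$, and let $\Phi_0=S_0=0$. Split $\lambda=(\lambda',\lambda_{\rm mid},\lambda'')$ around its middle coordinate, and define
$$\Phi_h(\lambda)=U+2^h\psi\Big(\frac{U'-U}{2^h}\Big),$$
where
$$U=\Phi_{h-1}(\lambda'),\qquad U'=S_{h-1}(\lambda')+\lambda_{\rm mid}+\Phi_{h-1}(\lambda'').$$
Three properties follow by induction on $h$.

1. *$\Phi_h$ is convex, its partial derivatives lie in $[0,1]$, and $\Phi_h\ge\max\{0,S_h\}$.* The defining expression is convex and nondecreasing in $(U,U')$. Its gradient is a convex combination of $\nabla U$ and $\nabla U'$, and its value is at least $\max\{U,U'-2^{h-1}\}$.

2. *$\operatorname{tr}\nabla^2\Phi_h\le h$ almost everywhere.* The Hessian is a convex combination of $\nabla^2U$ and $\nabla^2U'$, plus a rank-one term of trace at most $2^{-h}\|\nabla U'-\nabla U\|^2\le1$.

3. *If all coordinates after position $k$ are nonpositive, then $\Phi_h$ and its gradient do not depend on their values, and their partial derivatives vanish. For $k=0$, $\Phi_h=0$.* If $k$ precedes the middle, then $U'\le S_{h-1}(\lambda')\le U$, so $\Phi_h$ has the value and gradient of $U$, and we apply the induction hypothesis to $\lambda'$. Otherwise we apply it to $\lambda''$.

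Now take $N=2(2^h-1)$ and $a_0=A=7hN$. We modify the instance of Theorem 2(a) in two ways.

- In the definitions of $w_j$, $m$ and the quadratic term, replace $A$ by a large integer $\Lambda\ge A$.
- Replace $\sum_{j\text{ odd}}\psi(\lambda_j)$ by $\Phi_h((\lambda_j)_{j\text{ odd}})$, and do the same for even $j$.

Almost everywhere, the Hessian of each local function is a sum of two positive semidefinite matrices. The first comes from $\nabla^2\Phi_h$. Its trace is at most $9h$, by property 2, because the vectors $\nabla\lambda_j$ of equal parity are orthogonal and have squared norm at most $3$. The second comes from the $w_j$ and the quadratic term. It is positive semidefinite by property 1 and has operator norm $O(\Lambda^{-2})$.

The dimension is $O(N\Lambda^2\ell)$ and $p>1$, so the Schatten $p$-norm of the second matrix tends to zero as $\Lambda\to\infty$. For large $\Lambda$, every local function is thus convex, and its Hessian has Schatten $p$-norm at most $10h$.

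At $x^\circ=(Au_1,\dots,Au_N)$, we have $H(x^\circ)\le2N+3NA^2/(2\Lambda^2)$. We also have $H(x)\ge2N+\|x\|^2/(2\Lambda^2)$. Hence $\min H\le7N/2$, and the minimizer has squared norm at most $3NA^2$. If $|a_N|\le w_N$, property 1 gives $H(x)\ge A-1-hN$, so the error exceeds $hN$.

Rescale to
$$F(\omega)=\frac{\varepsilon}{hN}H\Big(\frac{\sqrt{3N}A}{B}\,\omega\Big).$$
The Schatten norms are then at most $1470\,\varepsilon h^2N^2/B^2$. Choose the largest $h$ for which this is at most $L$, and let $N'=N$. Such an $h\ge1$ exists because $\varepsilon\le LB^2/6000$, and $N'$ has the stated order.

By property 3, a typical query again gets the same answer in the real and idealized runs. The rest of the proof of Lemma 8 and the argument for part (a) apply unchanged. ∎
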